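# Complete Synthesis of Memoryless Controllers for Generic Smooth Systems with Reach-and-Stay and Rabin Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustly complete algorithms find a controller whenever the specification can be met under some positive disturbance bound. This paper proves that the robustness hypothesis is generically unnecessary. We consider discrete-time systems with at least one continuous input, and reach-and-stay or Rabin objectives over regular compact sets. For a residual set of $C^r$ systems, $1\le r\le\infty$, the states that win against small disturbances are dense and of full measure among those that win with the help of arbitrarily small disturbances. No stability, controllability or invertibility is assumed. The same holds almost surely under random smooth perturbations of the dynamics, for all but countably many enlargements of the sets. Inner and outer grid approximations therefore converge to the nominal winning set, and realizability is decided in finitely many refinements on an open dense set of systems. The main step is a $C^\infty$ connecting lemma for pseudo-solutions. The conclusion fails for finite input sets.

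## I. Introduction

Formal control synthesis asks from which initial states a nonlinear system can be made to satisfy a specification, and by which controller. A basic case is the reach-and-stay objective, under which the state must eventually remain in a target set.

Algorithms for this problem work on a finite partition of the state space, so they cannot distinguish a system from a slightly disturbed copy. Li and Liu [1] turned this limitation into a guarantee called *robust completeness*. Their output lies between the winning set of a disturbed system and that of the nominal system, with a disturbance bound proportional to the precision. Similar guarantees hold for temporal logic specifications [2], [3].

This leaves the nominal problem open. The disturbed winning sets need not converge to the nominal one [1, Remark 4], and completeness for continuous-state systems is posed as an open question in [3]. The gap has been closed under structural hypotheses, such as linearity with controllability [4] or local controllability [5]. The inner pair condition plays the same role for chain control sets [6]. A smooth system, however, can have trajectories with uncontrollable linearization, and these can persist under perturbation.

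For diffeomorphisms, the corresponding question is whether pseudo-orbits can be turned into orbits by a small perturbation. Bonatti and Crovisier [7] answered it in the $C^1$ topology. Results in higher regularity concern special classes, such as partially hyperbolic maps with one-dimensional center [8], [9].

In this paper, we show that one continuous input suffices to close the gap for generic systems, in every smoothness class and state dimension, and without invertibility. The contributions are as follows.

1. If a Rabin specification can be met with the help of arbitrarily small disturbances, then, under three generic conditions, a $C^\infty$-small perturbation makes a slightly enlarged specification robustly realizable (Proposition 4).
2. For almost every smooth system, helpful and hostile disturbances give the same winning set in the limit, up to closure and null sets. This holds for every specification and all but countably many enlargements of it (Theorem 1). For a fixed regular specification, it holds without enlargement on a residual set (Theorem 2).
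3. For these systems, grid-based synthesis of memoryless controllers is complete and comes with error bounds that tend to zero (Corollary 1).

Three earlier ideas enter the proof. Generic singular trajectories were shown to have corank one, in continuous time, in [10], [11]. Second-order conditions with bounded Morse index come from the theory of abnormal extremals [12], [13]. Pushing orbits along a single uncontrolled direction is the method of [8], [9]. In our setting there is no invariant center direction, and several conflicting singular trajectories may pass through one state. We show that every such conflict provides a shortcut, and we read the direction of the push from the times that have none.

***Notation***: $|\cdot|$ is the Euclidean norm and $\operatorname{vol}$ is Lebesgue measure. The space $C^r=C^r(\mathbb R^n\times\mathbb R^m,\mathbb R^n)$, with $n,m\ge1$, carries the topology of locally uniform convergence of derivatives up to order $r$. Covectors are row vectors. The *index* of a symmetric form is its number of negative eigenvalues.

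## II. Control Synthesis and the Robustness Gap

### A. The control synthesis problem

Consider the system
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad |d_t|\le\delta,\tag{1}$$
where $f\in C^r$ and $1\le r\le\infty$.

**Definition 1.** A *specification* $\varphi$ consists of compact sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$, and finitely many pairs of compact sets $G_i\subseteq\Omega_i\subseteq X$. A solution of (1) *satisfies* $\varphi$ if $(x_t,u_t)\in X\times U$ for all $t$ and, for some $i$,
$$x_t\in\Omega_i\ \text{ for all large }t,\qquad x_t\in G_i\ \text{ for infinitely many }t.$$
For $a>0$, the specification $\varphi^a$ is obtained by replacing all these sets by their closed $a$-neighborhoods.

These are Rabin objectives over regions of the state space. Reach-and-stay is the case of one pair with $G_1=\Omega_1$. Obstacles are modeled by removing them from $X$.

Let $\mathrm{Win}^\delta$ be the set of states from which some strategy, possibly with memory, enforces $\varphi$ against all disturbances. The nominal winning set is $\mathrm{Win}=\mathrm{Win}^0$. Let $\mathrm{Coop}^\delta$ be the set of states from which $\varphi$ is satisfied for *some* inputs and *some* disturbances. Then
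$$\mathrm{Win}_-:=\bigcup_{\delta>0}\mathrm{Win}^\delta\ \subseteq\ \mathrm{Win}\ \subseteq\ \mathrm{Win}_+:=\bigcap_{\delta>0}\mathrm{Coop}^\delta .$$
We add the arguments $(f,\varphi)$ when needed.

**Proposition 1.**

(i) The set $\{(f,x):x\in\mathrm{Win}_-\}$ is open in $C^r\times X$. Every compact subset of $\mathrm{Win}_-$ lies in some $\mathrm{Win}^\delta$ with $\delta>0$.

(ii) The set $\{(f,x):x\in\mathrm{Win}_+\}$ is closed, and $\mathrm{Win}_+=\bigcap_{\delta>0}\overline{\mathrm{Coop}^\delta}$.

*Proof:* A small change of $f$, or of the initial state within $X$, can be charged to the disturbance. Thus, for $(f',x')$ close to $(f,x)$, the relation $x\in\mathrm{Win}^{2\delta}(f)$ implies $x'\in\mathrm{Win}^\delta(f')$, and $x'\in\mathrm{Coop}^\delta(f')$ implies $x\in\mathrm{Coop}^{2\delta}(f)$. All claims follow. ∎

### B. Inner and outer approximations

We recall the standard abstraction, cf. [2]. Partition $X$ into finitely many Borel cells of diameter at most $\varepsilon$, each inside or outside every $\Omega_i$ and $G_i$. Choose a finite $\varepsilon$-dense set $U_\varepsilon\subseteq U$. For a cell $c$ and $u\in U_\varepsilon$, let $R(c,u)$ be a box that contains $f(x,u')$ for all $x\in c$ and all $u'\in U$ with $|u'-u|\le\varepsilon$. Since $f$ is Lipschitz on compact sets, these boxes can be chosen of diameter at most $C\varepsilon$.

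Put a transition from $(c,u)$ to every cell that meets $R(c,u)$. In the resulting finite game, the controller picks $u$ with $R(c,u)\subseteq X$ and the opponent picks the transition. Let $Y^\varepsilon$ be the union of the winning cells. Let $Z^\varepsilon$ be the union of the cells from which some sequence of transitions satisfies the Rabin condition, with no restriction on $u\in U_\varepsilon$.

**Proposition 2.** With $\delta=(C+1)\varepsilon$,
$$\mathrm{Win}^\delta\subseteq Y^\varepsilon\subseteq\mathrm{Win}\subseteq Z^\varepsilon\subseteq\mathrm{Coop}^\delta.\tag{2}$$
A memoryless controller that is constant on cells realizes $\varphi$ for the nominal system from $Y^\varepsilon$.

*Proof:* Given a strategy that wins for (1), keep a concrete state $x_t$ in the current cell and round its input $u_t$ to $u\in U_\varepsilon$. The box $R(c,u)$ lies within $\delta$ of $f(x_t,u_t)$, hence in $X$. Whichever cell the opponent picks, it contains a possible $x_{t+1}$. This proves the first inclusion.

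The Rabin player has a memoryless winning strategy in a finite game [14], and every nominal solution under that strategy induces a play. This gives the second inclusion and the controller. Finally, nominal solutions induce sequences of transitions, and choosing a point in each cell of such a sequence gives a solution of (1). ∎

The bounds in (2) need not meet.

**Example 1.** Let $f(x,u)=x+u^2$, $X=[0,1]$, $U=[-1,1]$ and $\Omega_1=G_1=[0,\frac12]$. Then $\mathrm{Win}_-=\emptyset$, $\mathrm{Win}=[0,\frac12]$ and $\mathrm{Win}_+=[0,1]$.

**Definition 2.** The system $f$ is *tight* for $\varphi$ if
$$\mathrm{Win}_+=\overline{\mathrm{Win}_-}\qquad\text{and}\qquad\operatorname{vol}(\mathrm{Win}_+\setminus\mathrm{Win}_-)=0 .$$

### C. Generic sets of systems

A *random system* is a series $f_0+\sum_i\omega_ih_i$ that converges almost surely in $C^\infty$. Here $f_0\in C^\infty$, the $h_i$ span a dense subspace of $C^\infty$, and the $\omega_i$ are independent real random variables with densities. An example is any smooth model plus a power series with rapidly decaying Gaussian coefficients.

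**Definition 3.** A subset of $C^\infty$ is *negligible* if it is covered by countably many closed sets, each of which has probability zero for every random system.

Every nonempty open set has positive probability for some random system. Negligible sets are therefore meager, and their complements are dense.

**Problem 1 (Generic completeness).** Determine whether the systems that fail to be tight are exceptional, in the sense of category or of probability.

## III. Singular Trajectories of Generic Systems

In this section $f\in C^\infty$.

### A. Extremals and exact steering

A *point* is a pair $z=(x,u)$. It is *degenerate* if $\det\partial_xf(z)=0$. A *window* of length $j\ge0$ consists of states $x_0,\dots,x_j$ and points $z_t=(x_t,u_t)$, $t<j$, with $x_{t+1}=f(z_t)$. Write
$$A_t=\partial_xf(z_t),\qquad B_t=\partial_uf(z_t),\qquad \Phi=A_{j-1}\cdots A_0 .$$
The part between times $s$ and $t$ is denoted by $[s,t]$. Its endpoint map $E_{s,t}(\mathbf u)$ gives the state reached from $x_s$ under the inputs $\mathbf u$.

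**Definition 4.** An *adjoint sequence* of a window is a sequence of covectors $p_0,\dots,p_j$ with $p_j\ne0$ and
$$p_t=p_{t+1}A_t,\qquad p_{t+1}B_t=0\qquad(0\le t<j).$$
It is *proper* if $p_1,\dots,p_j$ are all nonzero. It is an *extremal* if, for all $s<t$, the Hessian of $p_tE_{s,t}$ at the inputs of the window has index at most $2n$.

An extremal restricts to an extremal of $[s,t]$ whenever $p_t\neq0$. If windows converge, any limit of their extremals with $|p_j|=1$ is again an extremal.

The next lemma is a second-order open mapping statement in the style of [12], [13], in a form that allows the system to vary.

**Lemma 1.** Consider a window of $f$ of length $j$ with inputs $\mathbf u$. Let $g_\nu\to f$ in $C^2$ near its points, and let $x^\nu\to x_0$, $\mathbf u^\nu\to\mathbf u$ and $y^\nu\to x_j$. Suppose that the system $g_\nu$, started at $x^\nu$ with inputs $\mathbf u^\nu$, ends at $y^\nu+\eta_\nu e_\nu$, where $0<\eta_\nu\to0$ and $e_\nu\to e$. If
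$$p_je<0\quad\text{for every extremal }p,\tag{3}$$
then for large $\nu$ there are inputs, tending to $\mathbf u$, with which $g_\nu$ steers $x^\nu$ exactly to $y^\nu$.

If the initial state may also be changed by $o(1)$, then (3) is needed only for extremals with $p_0=0$.

*Proof:* Let $F_\nu(w)$ be the endpoint under the inputs $\mathbf u^\nu+w$, minus $y^\nu$. Then $F_\nu(0)=\eta_\nu e_\nu$, and $F_\nu$ converges in $C^2$, on a fixed closed ball, to $F(w)=E_{0,j}(\mathbf u+w)-x_j$. Put $\sigma=\sqrt{\eta_\nu}$. For $J>0$, minimize
$$s+\sigma|w|^2+J\,|F_\nu(w)-se_\nu|^2$$
over $s\ge0$ and $w$ in the ball. The value at $(\eta_\nu,0)$ is $\eta_\nu$, so a minimizer has $|w|\le\eta_\nu^{1/4}$.

Suppose a minimizer has $s>0$, and let $\varrho=F_\nu(w)-se_\nu$. Differentiating in $s$ gives $2J\varrho^\top e_\nu=1$. Hence the unit covector $q=\varrho^\top/|\varrho|$ satisfies $\lambda:=qe_\nu=1/(2J|\varrho|)>0$. The optimality conditions in $w$ read
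$$qDF_\nu(w)=-2\lambda\sigma w^\top,\qquad qD^2F_\nu(w)\succeq-2\lambda\sigma I\ \text{ on }\ker DF_\nu(w).$$
The kernel has codimension at most $n$. If this happens for infinitely many $\nu$, with any values of $J$, then a limit $q$ satisfies $qe\ge0$ and $qDF(0)=0$, and $qD^2F(0)$ has index at most $n$.

Thus $q$ is the final covector of an adjoint sequence $p$. On the inputs of a subwindow $[t,t']$, the form $qD^2F(0)$ differs from the Hessian of $p_{t'}E_{t,t'}$ by a form of rank at most $n$, by the chain rule. So $p$ is an extremal, contrary to (3).

For large $\nu$ we therefore have $s=0$ for every $J$, and $|F_\nu(w)|^2\le\eta_\nu/J$. Letting $J\to\infty$ gives a zero of $F_\nu$. For the last claim, include the change of initial state in $w$. Then $qDF(0)=0$ also gives $p_0=0$. ∎

If there is no extremal, (3) is void and the lemma applies to all sequences $g_\nu,x^\nu,\mathbf u^\nu,y^\nu$ with the stated limits. One simply lets $\eta_\nu$ tend to zero slowly enough that $e=0$. The same remark applies to the last claim if no extremal has $p_0=0$.

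### B. Three generic properties

Fix a state $x^\circ$, which will serve as a prescribed initial condition, and put
$$N=42n^2,\qquad D=n^22^{N+2}.$$
Two more notions are needed to deal with degenerate points.

A *broken sequence* on a window consists of nonzero covectors $p_0,\dots,p_j$ with $p_{t+1}B_t=0$ and $p_{t+1}A_t\in\{p_t,0\}$ at every step. A step with $p_{t+1}A_t=0$ is a *break*.

A time $t\ge1$ of a proper adjoint sequence is *shaded* if there is a window of length at most $N$, possibly zero, that

- ends at $x_t$ and has an adjoint sequence with final covector $p_t$, and
- starts at $x^\circ$ or contains a degenerate point.

This second window need not be part of the original one.

**Definition 5.** The system $f$ is *normal* (relative to $x^\circ$) if the following hold.

- **(N1)** On a window of length $N$ without degenerate points, any two extremals are positive multiples of each other.
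- **(N2)** A broken sequence has at most $2n-1$ breaks.
- **(N3)** A proper adjoint sequence has at most $D$ shaded times.

**Proposition 3.** For each $x^\circ$, the systems that are not normal form a negligible set.

*Proof:* The proof is a series of dimension counts, as in multijet transversality [15]. Windows may visit a point several times, so only distinct points are counted.

*Step 1: The counting rule.* A finite family of windows defines a directed graph. Its vertices are the $\ell$ distinct states and its edges are the $k$ distinct points. Our graphs are connected, with $b=k-\ell+1$ independent undirected cycles.

In the space of 2-jets at $k$ distinct points, the incidences of the graph have codimension $(2k-\ell)n$. They leave $km+(1-b)n$ of the $k(n+m)$ source parameters free. If further semialgebraic conditions on the jets have codimension $c$, call
$$km+(1-b)n-c$$
the *excess* of the configuration. If the conditions involve unknown covectors, the number of their parameters is added to obtain an upper bound on the excess.

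The systems that exhibit a configuration of negative excess form a negligible set. Indeed, the jets in question are covered by countably many compact pieces of submanifolds of codimension greater than $k(n+m)$, and each piece defines a closed set of systems. For a random system, finitely many $h_i$ span all multijets over the sources of such a piece, by density and compactness. Condition on the other coefficients. The map from the sources and the remaining coefficients to the multijet is a submersion. The preimage of the piece therefore has smaller dimension than the coefficient space, and projects to a null set.

Only countably many configurations occur below. We assume that $f$ exhibits none of those with negative excess.

*Step 2: Fans.* A *fan* is a finite family of windows with proper adjoint sequences that share the final state and the final covector $q$. Choose one occurrence of each point. The covector after that point is nonzero and is determined by $q$ and the matrices $A$, so it imposes $m$ conditions on the matrix $B$ of that point. The direction of $q$ has $n-1$ parameters. The excess is thus at most
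$$(2-b)n-1,\tag{4}$$
and each degenerate point lowers it by one. Hence a fan has $b\le1$ and at most $2n-1$ degenerate points. Every state other than the final one has an outgoing edge, so all out-degrees are at most two.

*Step 3: Cycles.* Suppose one window of a fan is a simple cycle, with $q\Phi=\mu q$ and $\mu\ne0$. Then $b\ge1$, and $p_1A_0\in\mathbb Rq$ imposes $n-1$ conditions on the first matrix $A_0$ of the cycle. The excess is at most zero. Since these conditions admit invertible $A_0$, degeneracy of any point is a further condition. Therefore:
$$\text{such a fan contains neither a degenerate point nor the state }x^\circ.\tag{5}$$

Moreover, a simple cycle has no plane of final covectors of adjoint sequences that $\Phi$ maps onto itself. The $2(n-2)$ parameters of the plane are cancelled by its invariance, and the matrices $B$ are subject to $2km$ conditions. The excess would be at most $-km$.

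Let $\Gamma$ be the derivative of the endpoint map over one lap, and put $W=\{q:q\Phi^i\Gamma=0\text{ for all }i\ge0\}$. The matrix $\Phi$ acts invertibly on $W\Phi^n$. If this space had dimension at least two, it would contain an invariant plane. So it is at most a line.

Now take a window with a proper adjoint sequence. It has $b\le1$, so between two visits to a state it runs around its unique cycle. Call a time $t\ge1$ *cyclic* if $x_t$ is visited at least $n$ more times after $t$. By the Cayley–Hamilton theorem, the covector $n$ laps later lies in $W$. Hence at a cyclic time $p_t$ spans $W\Phi^n$, and it is a left eigenvector of the lap with nonzero eigenvalue.

*Step 4: Proof of (N3).* For each shaded time, take a window that witnesses it. If that window has degenerate points, shorten it to start at the last one. Its adjoint sequence is then proper. Continuing these windows along the original one, and including the original, gives a fan.

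By Step 2, every shaded state is reached in at most $N$ steps from one of at most $2n$ states, in a graph of out-degree at most two. There are thus at most $2n\,2^{N+1}$ shaded states. By (5), cyclic times are not shaded. Each state accounts for at most $n$ times that are not cyclic, which gives the bound $D$.

*Step 5: Proof of (N1).* Suppose first that the window has $k\ge6n$ distinct points. Two independent adjoint sequences give an excess of at most $km+n+2(n-2)-2km<0$.

If $p$ and $-p$ are both extremals, the Hessian of $p_NE_{0,N}$ has rank at most $4n$. Choose one time for each point, and consider the $k\times k$ principal submatrix for the first input coordinate at these times. The second derivative of $f$ in that coordinate, at a given point, changes the corresponding diagonal entry freely and changes no other entry.

A symmetric matrix of rank $l$ has a nonsingular principal $l\times l$ block. That block and the off-diagonal entries determine the remaining diagonal entries. The rank condition therefore has codimension at least $k-4n\ge2n$, which makes (4) negative.

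Suppose now that $k<6n$ and that an extremal exists. Some point occurs more than $7n$ times, so the window makes at least $7n$ laps of a simple cycle. At a cyclic time all adjoint sequences are proportional. Since the $A_t$ are invertible, they are proportional throughout.

If $p$ and $-p$ are both extremals, take $4n+1$ laps ending at a cyclic time. The principal minor of their Hessian, for the first input coordinate at the $4n+1$ visits to one point, must vanish. This minor is a nonconstant polynomial in the second derivative just used, because $\mu\ne0$. Its vanishing is one more condition on a configuration of excess zero.

*Step 6: Proof of (N2).* Suppose there are at least $2n$ breaks, and truncate the window so that its last step is a break. Read the pairs $(z_t,p_{t+1})$ backward in time. Stop before the first pair whose covector lies in the span of those already read at the same point.

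Say that $T$ pairs are read, with $k\le T$ distinct points and $\beta\ge1$ breaks. Given the directions of the covectors, the conditions $p_{t+1}B_t=0$ and $p_{t+1}A_t\in\mathbb Rp_t$, together with the breaks, are $T(m+n-1)+\beta$ linear conditions on the jets. They are independent, because the covectors read at each point are independent. The directions read have $T(n-1)$ parameters. One further direction is involved, namely that of the next covector.

If the reading reaches the start of the window, this direction has $n-1$ parameters and $\beta\ge2n$. The excess is at most $2n-1-\beta<0$.

Otherwise the reading stops at a repeated point, so $b\ge1$. The next covector lies in the span of at most $T-k+1$ earlier ones, so its direction has at most $T-k$ parameters. The excess is at most
$$km+(T-k)-Tm-\beta\le-\beta<0 .$$
Both cases are excluded. ∎

### C. A uniform alternative for long windows

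Put $H=2n(D+1)(3N+1)$. We say that a window is *in* a set $K$ if all its points are.

**Lemma 2.** Let $f$ be normal and $K$ compact. There is $\gamma\in(0,1)$ such that every window in $K$ of length $H$ satisfies one of the following.

(a) For some $\tau\in[1,H]$, the window $[0,\tau]$ has no extremal.

(b) For some $\tau\in[N,H-2N]$, the window $[\tau-N,\tau+2N]$ has no degenerate point, and $[0,\tau+N]$ has an extremal $p$. Moreover, if a window in $K$ of length at most $N$ ends at $x_\tau$ and has an adjoint sequence with final covector $p_\tau$, then it does not start at $x^\circ$ and satisfies $|\det\Phi|>\gamma$.

*Proof:* Fix a window for which (a) fails. Follow an extremal of $[0,H]$ backward. If it first vanishes at a time $t\ge1$, continue with an extremal of $[0,t]$, and so on. If it first vanishes at time zero, choose any nonzero $p_0$.

The result is a broken sequence, which has at most $2n$ pieces by (N2). One piece has at least $(D+1)(3N+1)$ steps. By (N3), it contains consecutive unshaded times $\tau-N+1,\dots,\tau+2N$. If $t$ is unshaded, then $z_{t-1}$ is not degenerate. The windows in the last sentence of (b) form a compact set. Since $\tau$ is unshaded, none of them starts at $x^\circ$ or has $\det\Phi=0$. So (b) holds with some $\gamma$ that depends on the window.

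For fixed $\gamma$, the windows that satisfy (a) or (b) form a relatively open set. Indeed, (a) is an open condition. Suppose that windows failing both conditions converge to one that satisfies (b). They have extremals on $[0,\tau+N]$, which after normalization converge to $p$ by (N1). The short windows that violate the last sentence of (b) then have a limit that violates it for $p_\tau$, a contradiction.

These open sets increase as $\gamma$ decreases, and they cover a compact set. Hence one $\gamma$ suffices. ∎

## IV. A Smooth Connecting Lemma for Pseudo-Solutions

Fix a normal system $f$, a specification $\varphi$, a number $a>0$ and a state $\bar x\in\mathrm{Win}_+(f,\varphi)$. Let $K=X\times U$, and take $\gamma$ from Lemma 2. We write $\|\cdot\|$ for the $C^2$ norm on the closed $a$-neighborhood of $K$.

### A. Lassos and shortcuts

A *$\delta$-lasso* is a sequence $z_t=(x_t,u_t)\in K$ with $x_0=\bar x$ and $|f(z_t)-x_{t+1}|\le\delta$, such that for some $i$, $T\ge N$ and $P\ge1$,
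$$z_{t+P}=z_t\ \text{ and }\ x_t\in\Omega_i\quad(t\ge T-N),\qquad x_T\in G_i .$$
Lassos exist for every $\delta>0$. Take a solution with disturbance bound $\delta/2$ that satisfies $\varphi$, repeat the segment between two late visits to $G_i$ that are $\delta/2$-close, and place $T$ after $N$ repetitions.

The times $T,T+P,T+2P,\dots$ are *checkpoints*. We say that $t$ *follows* $s$ if $s\le t$, and either $s<T$ or $(s,t]$ contains no checkpoint. The *past* of $s$ is the sequence $z_{\max(s-N,0)},\dots,z_{s-1}$.

Let $0<\rho\le a/3$ be a parameter, to be fixed in Lemma 3.

**Definition 6.** A time $s$ has a *shortcut* if there are a time $t$ that follows $s$, with $|x_s-x_t|\le\rho$, and a time $\theta\in(t,t+H]$ with the following property. For both $\theta'\in\{\theta,\theta+N\}$, every system $g$ with $\|g-f\|\le\rho$ can be steered exactly to $x_{\theta'}$, staying stepwise within $a/3$ of the past of $s$ continued by $z_t,\dots,z_{\theta'-1}$. This is required

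- from every state within $\rho$ of $x_{s-N}$, if $s\ge N$;
- from $\bar x$, if $s<N$ and $\bar x=x^\circ$;
- from at least one state, if $s<N$ and $\bar x\ne x^\circ$.

A time without a shortcut is *rigid*. From $T$ on, rigidity is $P$-periodic.

### B. The direction of the perturbation

The windows in $K$ of length $N$ that have an extremal and satisfy $|\det\Phi|\ge\gamma$ form a compact set. On this set the unit final covector $\pi(w)$ of the extremal is unique by (N1), hence continuous. Extend $\pi$ continuously to all $N$-tuples $w\in K^N$, and put
$$\psi(w)=\max\{|\det\Phi(w)|-\gamma,\,0\}\ \pi(w)^\top .$$
If $q$ is the final covector of an extremal of a window $w\in K^N$, then
$$q\,\psi(w)\ge0,\quad\text{with strict inequality if }|\det\Phi(w)|>\gamma.\tag{6}$$

Given a lasso, let $\psi_s$ be the value of $\psi$ on the past of $s$ if $s\ge N$, and let $\psi_s=0$ otherwise. Choose finitely many smooth functions $\chi_l\ge0$, depending only on $\rho$ and $X$, that sum to one on $X$ and have supports of diameter at most $\rho$. Let $s_l$ be the first rigid time at which the lasso visits the support of $\chi_l$. Define
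$$v=-\sum_l\chi_l\,\psi_{s_l},\tag{7}$$
omitting the terms for which there is no such time. Then $|v|\le\max|\psi|$ on $X$.

Let $t$ be rigid. Shifting it by a multiple of $P$ changes nothing ahead of it, so assume $t<T+P$. If $\chi_l(x_t)>0$, then $s_l$ exists and $s_l\le t$, so $t$ follows $s_l$. Consequently,
$$-v(x_t)\in\operatorname{conv}\{\psi_s:\ s\text{ rigid},\ t\text{ follows }s,\ |x_s-x_t|\le\rho\}.\tag{8}$$

**Lemma 3.** There is $\rho\in(0,a/3]$ with the following property. Consider a $\delta$-lasso with $\delta\le\rho$, a number $0<\eta\le\rho$, and a system $g$ with
$$\|g-f\|\le\rho,\qquad|g(z_t)-x_{t+1}-\eta\,v(x_{t+1})|\le\rho\eta\quad\text{for all }t.\tag{9}$$
If the times $t_0+1,\dots,t_0+H$ are rigid, then $g$ steers every state within $\rho\eta$ of $x_{t_0}$ exactly to $x_{t_0+\tau}$ for some $\tau\in[1,H]$, staying within $a/3$ of the lasso.

*Proof:* Suppose there are counterexamples with $\rho\to0$. Count time from $t_0$. Along a subsequence, the next $H$ points of the lassos converge to a window of $f$, and the vectors $v(x_t)$ converge to vectors $v_t$. Take $\tau$ from Lemma 2 for this window.

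Start $g$ at the given state and apply the inputs of the lasso. By (9), and since $g\to f$ in $C^1$, the state at time $\tau$ differs from that of the lasso by $\eta(e+o(1))$, where
$$e=\sum_{t=1}^{\tau}A_{\tau-1}\cdots A_t\,v_t .$$
It suffices to verify (3) on $[0,\tau]$, since Lemma 1 then gives a contradiction. In case (a) there is nothing to verify. In case (b), every extremal of $[0,\tau]$ is a positive multiple of $p$, by (N1) on $[\tau-N,\tau]$. As $p_\tau e=\sum_tp_tv_t$, we must show
$$p_tv_t\le0\quad(1\le t\le\tau),\qquad p_\tau v_\tau<0.\tag{10}$$

Fix $t$ with $p_t\ne0$. In each counterexample, choose a time $s$ in (8) that minimizes $p_t\psi_s$, where $s$ is counted from the start of the lasso. Along a subsequence, the past of $s$ converges to a window $w^-$ that ends at the limiting state $x_t$. We may assume that either $s\ge N$ throughout, or $s<N$ is constant. Then $p_tv_t\le-\lim p_t\psi_s$.

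Join $w^-$ to $[t,\tau+N]$. We claim that the joined window has an extremal, and one with zero initial covector if $s<N$ and $\bar x\neq x^\circ$. Otherwise its extension to time $\tau+2N$ has no such extremal either, because the added points are not degenerate. Lemma 1 applies to both windows, for arbitrary sequences of systems and initial states as in Definition 6. It shows that $s$ has a shortcut with $\theta=\tau+N$ in all but finitely many counterexamples. But $s$ is rigid, so the claim holds.

By (N1) on $[\tau,\tau+N]$, this extremal agrees with $p$ from time $t$ on, up to a positive factor. So $p_t$ is the final covector of an extremal of $w^-$. If $s\ge N$, then (6) gives $\lim p_t\psi_s\ge0$. If $s<N$, then $\psi_s=0$. This proves the first part of (10).

Now let $t=\tau$. By (b), the window $w^-$ does not start at $x^\circ$ and has $|\det\Phi|>\gamma$. In particular, the initial covector of the extremal is nonzero. This rules out both cases with $s<N$, and (6) holds with strict inequality. ∎

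### C. From pseudo-solutions to robust strategies

**Proposition 4 (Connecting lemma).** Let $f$ be normal relative to $x^\circ$, let $\bar x\in\mathrm{Win}_+(f,\varphi)$, and let $a>0$. There is a nonempty open set of $h\in C^\infty$ such that, for each of them and all sufficiently small $\eta>0$, the set $\mathrm{Win}_-(f+\eta h,\varphi^a)$ contains a state within $a$ of $\bar x$. If $\bar x=x^\circ$, it contains $\bar x$ itself.

*Proof:* Fix $\rho$ from Lemma 3. The fields (7) lie in a bounded subset of a finite-dimensional space. Along some sequence of $\delta$-lassos with $\delta\to0$, they therefore converge to a field $\bar v$.

Take any $h$ with $|h-\bar v\circ f|<\rho/2$ on $K$, and put $g=f+\eta h$. For small $\eta$ we have $\|g-f\|\le\rho$. Given such an $\eta$, all of (9) holds for a lasso far enough along the sequence. Fix that lasso.

Call a time $t_0$ *ready* if $t_0+1,\dots,t_0+N-1$ are rigid, or if some time in $[t_0+N,t_0+N+H]$ has a shortcut. Suppose that $t_0$ is ready and that the state is within $\rho\eta$ of $x_{t_0}$. We describe a *move* that steers it exactly to the lasso state at a later ready time.

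1. Suppose some $s\in[t_0+N,t_0+N+H]$ has a shortcut. Apply the inputs of the lasso until time $s-N$. The error is $O(\eta)$, uniformly in the lasso, and so at most $\rho$ for small $\eta$. Then take the shortcut to $\theta$ or to $\theta+N$. One of these is ready: if $\theta$ is not, all times in $[\theta+N,\theta+N+H]$ are rigid.
2. Otherwise $t_0+1,\dots,t_0+N+H$ are all rigid. Lemma 3 leads to a time $t_0+\tau\le t_0+H$, which is ready.

To begin, take the shortcut of some $s<N$ if there is one, and land at a ready time as in case 1. If there is none, time zero is ready and we start at $\bar x$. In both cases the initial state is within $a$ of $\bar x$, and equals $\bar x$ if $\bar x=x^\circ$.

Each move takes at most $2H+2N$ steps. Plan each move from the actual state and execute it in open loop. Under a small enough disturbance bound, the actual solution stays within $\min\{\rho\eta,a/3\}$ of the planned one, so the moves can be repeated forever.

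The solution stays within $2a/3$ of the lasso points it tracks, and their times tend to infinity. From time $T$ on, a shortcut from $s$ to $t$ omits no checkpoint except possibly $s$, and $|x_s-x_t|\le a/3$. Hence $\varphi^a$ is satisfied. ∎

## V. Control Synthesis Is Generically Complete

### A. Almost every system

**Theorem 1.** There is a set $\mathcal G\subset C^\infty$ with negligible complement such that, for every $f\in\mathcal G$, every specification $\varphi$ and every $a>0$,
$$\mathrm{Win}_+(\varphi)\subseteq\overline{\mathrm{Win}_-(\varphi^a)},\qquad\operatorname{vol}\big(\mathrm{Win}_+(\varphi)\setminus\mathrm{Win}_-(\varphi^a)\big)=0.\tag{11}$$
Moreover, $f$ is tight for $\varphi^a$ for all but countably many $a>0$.

*Proof:* Fix $\varphi$, $a$ and $x^\circ$. Let $\mathcal B$ be either of the sets
$$\{f:\ \operatorname{dist}(x,\mathrm{Win}_-(f,\varphi^a))\ge2a\text{ for some }x\in\mathrm{Win}_+(f,\varphi)\},$$
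$$\{f:\ x^\circ\in\mathrm{Win}_+(f,\varphi)\setminus\mathrm{Win}_-(f,\varphi^a)\}.$$
Both are closed by Proposition 1. Consider a random system. For a finite rational combination $h$ of its $h_i$ and an integer $j\ge1$, put
$$\mathcal B_{h,j}=\{f\in\mathcal B:\ f+\eta h\notin\mathcal B\text{ for }0<\eta<1/j\}.$$
This set is Borel, since the condition is open for $\eta$ in a compact interval. It meets every line in the direction $h$ in a countable set. Conditioning on the coefficients not involved in $h$ and applying Fubini's theorem shows that it has probability zero.

By Proposition 4, these countably many sets cover the normal systems in $\mathcal B$. By Proposition 3, $\mathcal B$ has probability zero and is therefore negligible.

The second choice of $\mathcal B$ has probability zero for every $x^\circ$. By Fubini's theorem in $(f,x^\circ)$, the volume in (11) vanishes almost surely. That volume is upper semicontinuous in $f$ by Proposition 1, so the set where it is positive is negligible.

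Let $\mathcal G$ be the complement of these exceptional sets for the distance and the volume, taken over all rational $a$ and all specifications made of finite unions of rational boxes. Letting $a$ decrease, we obtain (11) for such specifications. A general $\varphi$ is contained in a rational specification that is contained in $\varphi^{a/2}$. Winning sets increase with the specification, so (11) holds in general.

For the last claim, (11) applies to $\varphi^{a'}$ and $\varphi^a$ whenever $a'<a$. For each rational open ball $B$, let $a_B$ be the infimum of those $a$ for which $\mathrm{Win}_+(\varphi^a)$ meets $B$. If $a\ne a_B$ and $\mathrm{Win}_+(\varphi^a)$ meets $B$, then $a>a_B$, so $\mathrm{Win}_-(\varphi^a)$ meets $B$. This gives the equality of closures outside a countable set of $a$. The volumes agree at every continuity point of the monotone function $a\mapsto\operatorname{vol}\mathrm{Win}_+(\varphi^a)$. ∎

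### B. A fixed specification

The enlargement can be removed when the sets have regular boundaries.

**Assumption 1.** For each pair $(\Omega_i,G_i)$, there are diffeomorphisms $\alpha_j$ of $\mathbb R^n$ that map each of $X$, $\Omega_i$ and $G_i$ into its own interior. There are also diffeomorphisms $\beta_j$ of $\mathbb R^m$ that map $U$ into its interior. Both sequences and their inverses tend to the identity, locally uniformly with all derivatives.

This holds when the sets are convex with nonempty interior, by contracting toward interior points of $G_i$ and $U$. It also holds for domains with smooth boundary, by flowing along a common inward vector field.

**Theorem 2.** Let $\varphi$ satisfy Assumption 1, and let $1\le r\le\infty$. The systems that are tight for $\varphi$ form a residual subset of $C^r$.

*Proof:* The set $\mathrm{Win}_+$ is the union of the corresponding sets for the individual pairs, and $\mathrm{Win}_-$ contains the analogous union. So we may assume that there is one pair. A system that is not tight belongs to one of the sets
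$$\{f:\ \mathrm{Win}_+\cap\overline B\ne\emptyset,\ \ \mathrm{Win}_-\cap2B=\emptyset\},$$
$$\{f:\ \operatorname{vol}\mathrm{Win}_-\le c_1,\ \ \operatorname{vol}\mathrm{Win}_+\ge c_2\}.$$
Here $B$ is a rational open ball, $2B$ is the concentric open ball of twice the radius, and $c_1<c_2$ are rational. These countably many sets are closed by Proposition 1.

Suppose one of them has interior. Since $\mathcal G$ is dense in $C^r$, this interior contains some $f\in\mathcal G$. The conjugate systems
$$f_j(x,u)=\alpha_j\big(f(\alpha_j^{-1}(x),\beta_j^{-1}(u))\big)$$
tend to $f$. For each $j$ there is $a>0$ such that $\alpha_j$ and $\beta_j$ map the sets of $\varphi^a$ into those of $\varphi$. Conjugation changes small disturbance bounds by at most a constant factor, so
$$\mathrm{Win}_-(f_j,\varphi)\supseteq\alpha_j\big(\mathrm{Win}_-(f,\varphi^a)\big).$$
By (11), the left side contains $\alpha_j(\mathrm{Win}_+(f,\varphi))$ up to a null set, and its closure contains all of it. For large $j$, it therefore meets $2B$ in the first case, and has volume greater than $c_1$ in the second. This contradicts the choice of $f$. ∎

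**Corollary 1.**

(i) Suppose $f$ is tight for $\varphi$. If $\mathrm{Win}=\emptyset$, then $Z^\varepsilon=\emptyset$ for all small $\varepsilon$. Otherwise $Y^\varepsilon\neq\emptyset$ for all small $\varepsilon$, and both the Hausdorff distance between $Y^\varepsilon$ and $Z^\varepsilon$ and the volume of $Z^\varepsilon\setminus Y^\varepsilon$ tend to zero.

(ii) Under Assumption 1, halving $\varepsilon$ until $Y^\varepsilon\ne\emptyset$ or $Z^\varepsilon=\emptyset$ terminates for all $f$ in an open dense subset of $C^r$. It returns a memoryless controller or certifies that $\varphi$ is not realizable for the nominal system.

*Proof:* By Propositions 1 and 2, $Y^\varepsilon$ eventually contains each compact subset of $\mathrm{Win}_-$, and $Z^\varepsilon$ is eventually contained in each neighborhood of $\mathrm{Win}_+$. With tightness, this proves (i). The procedure in (ii) terminates whenever $\mathrm{Win}_-\ne\emptyset$ or $\mathrm{Win}_+=\emptyset$. This is an open condition, and every tight system satisfies it. ∎

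**Remark 1.** Since $Y^\varepsilon\subseteq\mathrm{Win}\subseteq Z^\varepsilon$, the two quantities in (i) are certified error bounds. The convergence of the inner approximation uses only the first two inclusions in (2). It therefore applies to any algorithm with that guarantee, which is the one stated for the adaptive interval method in [1, Theorem 3].

### C. Example: a finite input set

A continuous input cannot be dispensed with. Let $f(x,u)=3x+u$, $U=\{-2,2\}$ and $X=\Omega_1=G_1=[-2,2]$. Every system that is $C^1$-close to $f$ has a fixed point near $1$ for $u=-2$, so $\mathrm{Win}\neq\emptyset$.

Both branches of such a system have slope at least $5/2$. The states that can be kept in $X$ for $j$ steps thus have measure at most $4(4/5)^j$, and $\mathrm{Win}$ is a null set. Since $\mathrm{Win}_-$ is open in $X$, it is empty. For this finite input set, tightness fails on an open set of systems.

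## VI. Conclusions

For generic smooth systems with a continuous input, robustly complete synthesis for reach-and-stay and Rabin specifications over regular sets is complete. The winning set is approximated from both sides, in distance and in volume, and the controllers are memoryless.

The results have three limits. They give no rate of convergence. Genericity refers to all smooth maps, so a structured family of models may still be exceptional. Finally, the objectives are Rabin conditions on regions of the state space. For a general temporal logic formula, two visits to the same state may occur in different automaton states, and a shortcut between them is not allowed. We do not know whether Theorem 2 extends to that case for $r\ge2$.
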